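# Reusing Hidden Tests under Coarse Failure Reports: The Optimal Order of Suite Size for Source-Blind Testers

Claude

*Autonomous unpublished manuscript*

## Abstract

A hidden test suite loses validity as a coding agent learns about its failures. Existing bounds for Generative Test-Driven Development grow linearly with the number of rounds, even when a report names only the requirement family of a failing test. We determine the optimal order of the suite size when each candidate's failures produce at most $J$ distinct messages. In each of $T$ rounds, a source-blind tester returns at most $k$ messages from observed failures. With probability at least $1-\alpha$, every report with fewer than $k$ messages, including an acceptance, must leave a failure rate of at most $\rho$ unexplained. For unrestricted candidates on a population of $N$ cases, with $2\le J\le N$, $k\le J$, $\rho\le 1/64$, and $\alpha\le 1/4$, the worst-case number of distinct tests required is

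$$
\Theta\left(\min\left\{N,\ \frac{\sqrt{kT\min\{kT,J\}}+\log(1/\alpha)}{\rho}\right\}\right).
$$

One fixed random suite with a randomized reporting rule attains this order. The lower bound uses only the labels of balanced, disjoint families and allows the tester to generate new tests adaptively. We also give a guarantee in terms of how many hidden tests share each reported message. Finally, for labels of fixed disjoint families, a tester that can evaluate the candidate everywhere at no charge needs only $O(J\log(JT/\alpha)/\rho)$ reference outputs.

## 1 Introduction

Hidden tests serve two purposes in development with AI coding agents. They support the decision to accept an implementation, and their failures tell the agent what to repair. These purposes conflict, because each report helps the agent distinguish tested inputs from untested ones.

Kato (2026) studies this conflict in Generative Test-Driven Development (GTDD). For $T$ rounds, $k$ counterexamples per round, and tolerance $\rho$, that paper counts feedback histories to obtain a sufficient suite size of order $kT\log N/\rho$ at a fixed error level. Its probing construction defeats suites of size proportional to $kT/\rho$ when reports identify the failing cases.

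Reports need not identify cases, however. A harness may return only a family label, and a counterexample reducer may send many failing traces to the same short trace. A remark in Section 4.3 of Kato (2026) observes that the information released depends on how many cases yield the same message. Counting histories turns this observation into a logarithmic saving, with $J$ possible messages in place of $N$ possible cases. We ask how large the saving can be under the best testing and reporting rule.

### 1.1 Contribution

We answer this question up to absolute constants for source-blind testers, which learn about a candidate only by executing tests. Reports must come from observed failures, and a report with fewer than $k$ messages must account for all but a $\rho$ failure rate. In the parameter range stated in the abstract, Theorem 4.1 gives the joint dependence on $N$, $T$, $k$, $J$, $\rho$, and $\alpha$. For one message per round, fixed $\alpha$, and a large population, the optimal size is of order $\sqrt{TJ}/\rho$ when $J\le T$ and $T/\rho$ otherwise. Coarse reports therefore help by more than a constant factor exactly when there are far fewer possible messages than rounds.

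The lower bound constructs an agent that locates hidden tests from family labels alone. It applies to every source-blind tester, including one that replaces tests during development and inspects all families before choosing which to report. The upper bound uses a short $L^2$ estimate for the likelihoods of feedback histories, which makes the cost of high confidence an additive term.

Two further results concern the information rules of GTDD. Theorem 4.9 places no limit on the number of possible messages. Under our reporting rule, and at a base cost of order $\sqrt{kT}/\rho$ tests, it replaces the description-length charge $\log N$ by $2/m$ whenever $m\ge2$ suite entries share the reported message. Proposition 4.10 shows that, for fixed disjoint families, free evaluation of the candidate reduces the dependence on the horizon from $\sqrt T$ to at most $\log T$.

### 1.2 Related Work

The problem combines adaptive evaluation with traitor tracing. Its distinguishing feature is that the tester may choose which of many correct answers to give.

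**Adaptive evaluation.** The history count of Kato (2026) applies the description-length method of Dwork et al. (2015). Huang (2026) studies synthesis from coarse refutations of a hidden suite and also bounds leakage by counting answer sequences. The closest upper bound is due to Blanc (2023), who shows that a query with $J$ outcomes on $w$ randomly selected entries of a size-$n$ sample contributes $O(wJ/n)$ mutual information. At fixed $\alpha$, that result already yields our square-root upper bound up to a logarithmic factor. Blanc's high-probability guarantees multiply the sample size by a function of the confidence level. Our analysis removes both factors, and our lower bound shows that the dependence on $J$ is necessary for every source-blind rule.

**Fingerprinting codes.** Hardt and Ullman (2014) and Steinke and Ullman (2015) derive lower bounds for adaptive statistical queries from fingerprinting codes. The latter obtain the square-root law from an interactive form of the code of Tardos (2008), following Laarhoven et al. (2013). We borrow the arcsine distribution, the use of correlation scores, and the removal of high-scoring users from this work. For $J=2$, our construction is a variant of theirs. The additional factor $\sqrt J$ requires progress when the tester answers for only a small, self-selected fraction of the families. Related difficulties arise in noninteractive codes with erasures (Boneh and Naor, 2008; Boneh et al., 2010) and in private selection (Steinke and Ullman, 2017). We handle the selection through a conditional score identity and a quota for each pair of families, without a logarithmic loss.

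**Analytic tools.** Our Cauchy–Schwarz step is the order-two case of generalization through Sibson information (Esposito et al., 2021). The reweighting in Lemma 4.3 was suggested by the Soft-Bayes update of Orseau et al. (2017). Noisy thresholds appear in Dwork et al. (2015), and bounded noise in Dagan and Kur (2022). Proposition 4.10 combines the sparse-update counting of Blum and Hardt (2015) with comparisons between successive versions, as used by Renggli et al. (2019).

## 2 Problem Setup

We use the finite-population model of GTDD and treat test generation, evaluation, and feedback selection as one party, called the tester. All logarithms are natural.

### 2.1 Evaluation Model

Let $\mathcal U$ be a population of $N$ cases with uniform distribution $\mu$. In round $t=1,\ldots,T$, the coding agent commits a candidate $f_t$, chosen from earlier reports and private randomness. Its failure set is $F_t\subseteq\mathcal U$, and its risk is $\mu(F_t)$. As in the lower bounds of Kato (2026), the candidate class is unrestricted, so the agent can realize any failure set.

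Each failing case $z$ has a message $\sigma_t(z)$. The map $\sigma_t$ is fixed at commitment, may depend on the candidate, and takes at most $J$ values. Examples include error classes and the outputs of a deterministic reducer. We say that messages are *balanced family labels* if $\mathcal U$ has a fixed partition into $J$ families, each of size at least $\lfloor N/J\rfloor$, and $\sigma_t(z)$ is the family containing $z$.

### 2.2 Development Feedback

A *source-blind tester* selects cases adaptively, using private randomness and all earlier observations. Executing a case reveals whether the current candidate fails and, if so, the message. The tester ends the round with a report $E_t$ of at most $k$ distinct messages, each observed in that round. The agent sees only this report. An empty report is an acceptance, and we call a report *short* if $|E_t|<k$.

### 2.3 Evaluation Criteria

A short report indicates that little remains to be reported. We require this indication to be correct.

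**Definition 2.1 (Valid reporting).** A report is *misleading* if it is short and

$$
\mu\{z\in F_t:\sigma_t(z)\notin E_t\}>\rho .
$$

A tester is *valid* if, against every agent, the probability of any misleading report is at most $\alpha$.

Every false acceptance is misleading, and the two notions coincide when $k=1$. For larger $k$, the definition also prevents the tester from saving tests by always returning a single message.

The *size* of a tester is the largest number of distinct cases that it selects over a trajectory. Repeated executions and executions inside a reducer are not counted. Let $n^*$ be the smallest size of a source-blind tester that is valid for all message maps with at most $J$ values. We write $K=kT$ and $L=\log(2/\alpha)$.

## 3 Randomized Failure Reporting

The following rule uses one suite throughout development. It randomizes both the choice of a failure and the decision to end a report.

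Before the first round, draw $X=(X_1,\ldots,X_n)$ independently from $\mu$. For $A\subseteq\mathcal U$, let $M_A$ count the indices $i$ with $X_i\in A$. Set $\lambda=\rho n$ and $\tau=\lambda/4$, and define

$$
h(u)=\begin{cases}
1,&u\le\tau,\\
\cos^2\bigl(\pi(u-\tau)/(2\tau)\bigr),&\tau<u<2\tau,\\
0,&u\ge2\tau .
\end{cases}
$$

In each round, execute the suite and begin with an empty report. While the report has fewer than $k$ messages, let $A$ be the set of failing cases whose messages are not yet in it, and perform two steps.

1. **Check.** With probability $h(M_A)$, end the round.
2. **Draw.** Otherwise, draw independent uniform indices $i$ until $X_i\in A$, and add $\sigma_t(X_i)$ to the report.

Both steps use only outcomes on the suite. The second step selects a uniformly random unexplained failure, and we describe it through repeated draws for the analysis. The rule is an audit that permits failures: it accepts every candidate that fails at most a $\rho/4$ fraction of the suite. Development may continue after an acceptance.

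## 4 Theoretical Analysis

We first state the optimal size and prove its two bounds. We then consider observed message multiplicities and source access. We repeatedly use the Chernoff bound: if $Y$ is a sum of independent indicators with mean at least $m$, then

$$
\Pr\bigl(Y\le(1-\delta)m\bigr)\le e^{-\delta^2m/2}\qquad(0<\delta<1).
$$

### 4.1 Optimal Suite Size

**Theorem 4.1 (Optimal order for source-blind testers).** Let $T\ge1$, $2\le J\le N$, $1\le k\le J$, $0<\rho\le1/64$, and $0<\alpha\le1/4$. Then, with absolute implied constants,

$$
n^*=\Theta\left(\min\left\{N,\ \frac{\sqrt{K\min\{K,J\}}+\log(1/\alpha)}{\rho}\right\}\right).
$$

The lower bound holds even when messages are balanced family labels and development stops at the first acceptance.

Executing the whole population gives a valid tester of size $N$. The rest of the theorem follows from Theorems 4.2 and 4.5.

### 4.2 Error Bound for a Reused Suite

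**Theorem 4.2 (Sufficient size).** Let $J\ge2$ and $\rho,\alpha\in(0,1)$. The rule of Section 3 is valid whenever

$$
\rho n\ge220\bigl(\sqrt{K\min\{K,J\}}+L\bigr).
$$

The proof replaces the number of feedback histories by the sum of the $L^2(\mu^n)$ norms of their likelihoods. To control this sum, we dominate each likelihood by functions that factor over the suite.

A *product function* has the form $G(x)=c\prod_{i=1}^n g(x_i)$, with $c\ge0$ and $g>0$. For a nonnegative function $p$ on $\mathcal U^n$, define

$$
\|p\|_*=\inf\Bigl\{\sum_j\|G_j\|_2:\ p\le\sum_jG_j\Bigr\},
$$

where the infimum is over finite sums of product functions. This functional is monotone and subadditive, and it satisfies $\|p\|_2\le\|p\|_*$ and $\|1\|_*=1$.

A finite family $(w_o)$ of nonnegative functions has *growth at most $\gamma$* if $\sum_o\|Gw_o\|_*\le\gamma\|G\|_2$ for every product function $G$. Applying this inequality to each term of a dominating sum gives

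$$
\sum_o\|pw_o\|_*\le\gamma\|p\|_*\qquad\text{for every }p\ge0. \tag{1}
$$

Given $G$ and $C\subseteq\mathcal U$, set $W_C=n\sum_{z\in C}g(z)^2/\sum_{z\in\mathcal U}g(z)^2$. Independence gives, for every real $s$,

$$
\|Ge^{sM_C}\|_2
=\|G\|_2\Bigl(1+\frac{W_C}{n}(e^{2s}-1)\Bigr)^{n/2}
\le\|G\|_2\exp\Bigl(\frac{W_C}{2}(e^{2s}-1)\Bigr). \tag{2}
$$

**Lemma 4.3 (Growth of a draw).** For every nonempty $C\subseteq\mathcal U$, we have $\|GM_C\|_*\le(W_C+1)\|G\|_2$. Hence, for a partition of $\mathcal U$ into $d$ nonempty cells, the family $(M_C/n)$ has growth at most $1+d/n$.

*Proof.* Let $s=1/(W_C+1)$. We have $M_C\le e^{sM_C-1}/s$ and

$$
e^{2s}\le\frac{1+s}{1-s}=1+\frac2{W_C}.
$$

Equation (2) gives the first claim. The second follows because the values $W_C$ sum to $n$. ∎

**Lemma 4.4 (Growth of a check).** If $\tau\ge1$, then for every $A\subseteq\mathcal U$, the pair $\bigl(h(M_A),1-h(M_A)\bigr)$ has growth at most $1+700/\tau$.

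Appendix A proves this lemma by a Taylor expansion around $W_A$.

*Proof of Theorem 4.2.* Fix the agent's randomness, and set

$$
D=\lceil(8K+32L)/\rho\rceil\le(9K+32L)/\rho .
$$

Draws occur only when $M_A>\tau$. Each draw therefore lands in $A$ with probability greater than $\rho/4$, conditionally on the suite and the past. If more than $D$ draws are needed, fewer than $K$ of the first $D$ have succeeded. By comparison with $\mathrm{Bin}(D,\rho/4)$, this has probability at most $e^{-L}=\alpha/2$. We halt the process before draw $D+1$ and show that the halted process gives a misleading report with probability at most $\alpha/2$.

*Case $J\le K$.* Record the outcome of every check and every draw. The outcome of a draw is either its message or the statement that it fell outside $A$. These extended histories form a finite tree, and each path contains at most $K$ checks and $D$ draws. A history determines the current candidate, its message map, and $A$.

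For a history $y$, the likelihood $p_y(x)=\Pr(y\mid X=x)$ is a product of the factors in Lemmas 4.3 and 4.4, with $d\le J+1$. Divide $\|p_y\|_*$ by the product of the growth bounds at the strict ancestors of $y$. By (1), the resulting quantity at a node is at least its sum over the node's children. It equals one at the root, so

$$
\sum_{y\text{ leaf}}\|p_y\|_2\le\exp\Bigl(\frac{(J+1)D}{n}+\frac{700K}{\tau}\Bigr). \tag{3}
$$

If a leaf $y$ contains a misleading report, then $p_y$ has a factor $h(M_A)$ for a set $A$ determined by $y$ with $\mu(A)>\rho$. Thus $p_y$ vanishes unless $M_A<\lambda/2$, an event of probability at most $e^{-\lambda/8}$. Cauchy–Schwarz gives $\mathbb E\,p_y(X)\le\|p_y\|_2\,e^{-\lambda/16}$. Summing over these leaves and using $J\ge2$ bounds the error probability by

$$
\exp\Bigl(\frac{1414KJ+48JL}{\lambda}-\frac{\lambda}{16}\Bigr).
$$

Since $\lambda\ge220(\sqrt{KJ}+L)$ and $J\le\sqrt{KJ}$, the exponent is at most $7\sqrt{KJ}+L-13(\sqrt{KJ}+L)\le-L$.

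*Case $J>K$.* Generate the $D$ random indices in advance. For each of the $2^K$ strings of check outcomes, simulate the halted process with its checks answered by that string. The simulation reads only entries at the chosen indices. Conditional on those indices and entries, the other entries remain independent and uniform, and there are at least $n-D\ge3n/4$ of them.

If a simulation has a misleading report, let $A$ be the unexplained set at the first one. The conditional probability of $M_A<\lambda/2$ is at most $e^{-\lambda/24}$. An error in the actual process implies this event for the string that actually occurs. The error probability is therefore at most $2^Ke^{-\lambda/24}\le e^{-L}$. ∎

### 4.3 Lower Bound from Family Labels

A family label does not name a test, but it certifies that some executed test in that family failed. The following construction accumulates this evidence across rounds.

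**Theorem 4.5 (Necessary size).** Under the parameter conditions of Theorem 4.1, suppose messages are balanced family labels. Every valid source-blind tester of size $n$ satisfies either $n\ge N/48$ or

$$
\rho n\ge\max\Bigl\{\frac{\sqrt{K\min\{K,J\}}}{144000},\ \frac{\log(1/\alpha)}{8}\Bigr\}.
$$

This remains true if development stops at the first acceptance.

**The agent.** Group the families into $P=\lfloor J/2\rfloor\ge J/3$ pairs, and call the two families in a pair its sides $0$ and $1$. Candidates are always correct on an unpaired family. Set

$$
q=64\rho,\qquad r=\lceil4K/P\rceil,\qquad\theta=2\pi\sqrt r .
$$

Initially, each case in a pair is *active* independently with probability $q$ and has score zero. Each round proceeds as follows.

1. For each pair, draw an independent angle $\varphi$ uniformly from $(0,\pi/2)$. Each active case in the pair draws an independent bit $x$, equal to one with probability $\sin^2\varphi$.
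2. Commit the candidate that fails exactly on the active cases whose bit equals their side.
3. If the report is short, stop. Otherwise, *score* each pair that contains a reported family. Let $v$ be its reported side, taking $v=1$ if both are reported. Each active case in the pair adds to its score
$$
\xi=\Bigl(\frac{v\pi}{2}-\varphi\Bigr)\cdot
\begin{cases}2\cot\varphi,&x=1,\\-2\tan\varphi,&x=0.\end{cases} \tag{4}
$$
4. A case becomes permanently inactive when its score is at least $\theta$. A pair that has been scored $r$ times is *exhausted*, and all its cases become permanently inactive.

Pairing keeps the overall failure rate substantial for every choice of angles. Exhaustion prevents the tester from concentrating its tests and reports on a few families.

For the analysis, fix the tester's randomness. Give each case an independent seed consisting of the uniform variables that generate its activation and its bits. Call a case *exposed* once it has been executed. The first lemma shows that few unexposed cases are removed for high scores.

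**Lemma 4.6 (Unexposed cases).** Stop the interaction either just before its $i$th exposure or at its first short report. Conditional on all angles and on the seeds of exposed cases, the other seeds are independent with their original distributions. Given also that an unexposed case was initially active, its score $s$ satisfies $\mathbb E|s|\le\theta/2$, and it has reached $\theta$ with probability at most $1/4$.

*Proof.* The state of a case depends only on its own seed, the angles, and earlier reports. With the angles fixed, the interaction is a decision tree that reads a seed only when its case is exposed. The unread seeds therefore keep their joint distribution, while the reports so far and the next selected case are determined.

For fixed $\varphi$ and $v$, the increment (4) has mean zero and variance $4(v\pi/2-\varphi)^2\le\pi^2$. The score of an unexposed, initially active case is thus a sum of at most $r$ independent centered increments, stopped on reaching $\theta$. Their total variance is at most $\pi^2r=\theta^2/4$. Cauchy–Schwarz and Kolmogorov's maximal inequality give the two bounds. ∎

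The next lemma conditions on the observed bits. It therefore applies however the tester chooses a family after seeing them.

**Lemma 4.7 (Score gained from one report).** Fix $a$ bits equal to one and $b$ bits equal to zero, at least one of which equals $v$. Let $\varphi$ have density proportional to $\sin^{2a}\varphi\cos^{2b}\varphi$ on $(0,\pi/2)$. Then the increments (4) of these bits satisfy

$$
\mathbb E\sum_{i=1}^{a+b}\min\{\xi_i,\theta\}\ge1-\frac{\pi^2(a+b)}{2\theta}.
$$

Appendix A gives the calculation. Since an exposed case can absorb only a limited score, the lemma limits the number of reports.

**Lemma 4.8 (Number of scorings).** Against a tester of size $n$, the total number $Z$ of pair scorings satisfies $\mathbb EZ\le17qn\sqrt r$.

*Proof.* Define the *reserve* of an initially active case with score $s$ to be $(2\theta-s)_+$, and give other cases reserve zero. The total reserve of exposed cases starts at zero and is always nonnegative. It changes only at exposures and scorings.

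By Lemma 4.6, an exposure adds at most $q(2\theta+\theta/2)$ in conditional expectation. All exposures together add at most $5qn\theta/2$ in expectation. The same lemma shows that the expected number of initially active cases ever exposed is at most $qn$.

An active case has reserve greater than $\theta$, so scoring it decreases its reserve by at least $\min\{\xi,\theta\}$, a quantity that may be negative. To compute the expected decrease in round $t$, condition on the earlier angles. Condition also on the following record: the cases exposed by the end of round $t$, their initial activations, and all bits they have drawn through round $t$.

This information determines every execution and report through round $t$. Given the angles, the probability of a possible record is a product over its exposed cases, and the round-$t$ angles enter only through the round-$t$ bits. By Bayes' rule, the angle of a pair has the density in Lemma 4.7, where $a$ and $b$ count the current bits of its exposed active cases. If the pair is scored with side $v$, one of these bits equals $v$, because the reported failure was observed. The expected decrease for that pair is therefore at least $1-\pi^2(a+b)/(2\theta)$.

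Each case participates in at most $r$ scorings, so the sum of $a+b$ over all scorings has expectation at most $rqn$. Nonnegativity of the final reserve gives

$$
\mathbb EZ\le qn\Bigl(\frac{5\theta}{2}+\frac{\pi^2r}{2\theta}\Bigr)
=\frac{21\pi}{4}\,qn\sqrt r\le17qn\sqrt r. \qquad∎
$$

*Proof of Theorem 4.5.* Assume $n<N/48$.

*Dependence on $\alpha$.* Consider an agent whose first failure set is a uniformly random set of size $K_\rho=\lfloor\rho N\rfloor+1$. If all executed cases pass, the tester must accept. Fixing its randomness and following this sequence of outcomes gives

$$
\alpha\ge\binom{N-K_\rho}{n}\Big/\binom Nn=\prod_{i=0}^{n-1}\Bigl(1-\frac{K_\rho}{N-i}\Bigr).
$$

In particular, $n\ge1$ and $N>48$. Put $u=2K_\rho/N$, so that $u\le4\max\{\rho,1/N\}<1/2$. The product is at least $(1-u)^n\ge e^{-2un}$, which gives

$$
n\ge\tfrac18\log(1/\alpha)\min\{N,1/\rho\}.
$$

Since $\log(1/\alpha)>1$ and $n<N/48$, the minimum is $1/\rho$. We obtain $\rho n\ge\log(1/\alpha)/8$, and hence also $\rho N>6$.

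*Dependence on $K$ and $J$.* Suppose first that $k-1\le P/4$, and use the agent constructed above. If no report is short, every round scores at least $k/2$ pairs, so $Z\ge K/2$. By Lemma 4.8 and Markov's inequality, a short report occurs with probability at least $1-34qn\sqrt r/K$.

At the first short report, at most $K/r\le P/4$ pairs are exhausted, and at most $k-1\le P/4$ pairs contain a currently reported family. At least $P/2\ge J/6$ pairs are of neither kind. Condition as in Lemma 4.6. The unexposed cases in these pairs fail independently, with probability at least $\frac34q\sin^2\varphi$ on side $1$ and at least $\frac34q\cos^2\varphi$ on side $0$. Each side has at least $N/(2J)$ cases, so the expected number of these failures is at least

$$
\frac{3q}{4}\Bigl(\frac J6\cdot\frac N{2J}-n\Bigr)\ge\frac{qN}{32}=2\rho N .
$$

Their number exceeds $\rho N$ with probability at least $1-e^{-\rho N/4}>3/4$. None is explained by the report, which is then misleading. These bounds hold for every value of the tester's randomness, so validity requires

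$$
\frac14\ge\frac34\Bigl(1-\frac{34qn\sqrt r}{K}\Bigr),
\qquad\text{that is,}\qquad
n\ge\frac{K}{51q\sqrt r}.
$$

Substituting $q=64\rho$ and $r\le13K/\min\{K,J\}$ gives $\rho n\ge\sqrt{K\min\{K,J\}}/12000$.

For general $k\le J$, set $k'=\min\{k,1+\lfloor P/4\rfloor\}\ge k/12$. Passing on only the first $k'$ labels of each report gives a valid tester for $k'$, because a short truncated report equals the original report. Applying the preceding bound with $k'$ loses at most a factor of $12$. Neither agent uses a round after the first acceptance. ∎

### 4.4 Error Bound from Observed Multiplicities

For a counterexample reducer, a useful bound on $J$ may be unavailable. The tester can nevertheless observe the *multiplicity* of a reported message, which is the number of suite entries that fail with that message in that round. Assign a message of multiplicity $m$ the charge

$$
c(1)=\log N,\qquad c(m)=2/m\quad(m\ge2).
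$$

Charges are not shown to the agent.

**Theorem 4.9 (Multiplicity budget).** Use the rule of Section 3 with arbitrary message maps. Let $B\ge0$ and $\rho,\alpha\in(0,1)$, and suppose $\rho n\ge220(\sqrt K+B+L)$. With probability at least $1-\alpha$, no report is misleading while the total charge, including that report, is at most $B$.

*Proof.* Use the halted tree in the proof of Theorem 4.2, and also stop at the first misleading report. For each message cell $C$, replace the likelihood factor $M_C/n$ by $M_Ce^{-c(M_C)}/n$, interpreted as zero when $M_C=0$. On the event that the total charge is at most $B$, the original likelihood is at most $e^B$ times the modified one.

For every integer $M\ge0$ and every $W>0$, we claim that

$$
Me^{-c(M)}\le\frac1N+\frac We\Bigl(1+\frac2W\Bigr)^{M/2}. \tag{5}
$$

The first term covers $M\le1$. For $M\ge2$, put $\beta=2/M$ and $u=M/W$. The weighted arithmetic–geometric mean inequality gives

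$$
u^\beta e^{\beta(1-\beta)}\le\beta u+(1-\beta)e^\beta\le1+\beta u .
$$

Raising this inequality to the power $1/\beta$ proves (5).

Equations (2) and (5), with $W=W_C$, give $\|GM_Ce^{-c(M_C)}\|_*\le(W_C+1/N)\|G\|_2$. There are at most $N$ message cells, and Lemma 4.3 applies to the cell outside $A$. A modified draw therefore has growth at most $1+2/n$. The argument leading to (3), followed by the same Cauchy–Schwarz step, bounds the failure probability by

$$
\frac\alpha2+\exp\Bigl(B+\frac{2D}{n}+\frac{700K}{\tau}-\frac\lambda{16}\Bigr).
$$

The two middle terms in the exponent sum to at most $(2818K+64L)/\lambda\le13\sqrt K+L$. Since $\lambda/16\ge13(\sqrt K+B+L)$, the exponent is at most $-L$. ∎

A harness can thus keep a running total of charges and retire the suite when it exceeds $B$.

### 4.5 Source Access

The lower bound relies on the tester learning about a candidate only through counted executions. Suppose instead that the tester can compute the candidate's response on every case at no charge. A case fails exactly when this response differs from that of the reference $f^\star$, and the size counts only cases on which the reference is consulted.

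**Proposition 4.10 (Logarithmic size with source access).** Suppose messages are the labels of a fixed partition into $J$ nonempty families. For every $k\ge1$ and $\rho,\alpha\in(0,1)$, there is a valid tester with this access and size at most $Jm$, where

$$
m=\Bigl\lceil\frac3\rho\log\frac{JT(T+1)}\alpha\Bigr\rceil .
$$

*Proof.* Independently for each family $j$, draw a sample $S_j$ of $m$ independent uniform cases from it. Let $d_j(f,g)$ be the fraction of that family on which $f$ and $g$ disagree. Call the first candidate that passes $S_j$ the *anchor* of family $j$. In round $t$, after updating the anchors, flag $j$ if it has no anchor or if $f_t$ is at $d_j$-distance greater than $2\rho/3$ from its anchor. First consider the rule that reports the first $k$ flagged families, or all of them if there are fewer, whether or not it has observed their failures.

Fix the agent's randomness and all samples other than $S_j$. The trajectory depends on $S_j$ only through the round in which its anchor appears, and there are $T+1$ possibilities. All candidates therefore belong to a list of at most $T(T+1)$ functions that is independent of $S_j$. By a union bound, with probability at least $1-JT(T+1)e^{-\rho m/3}\ge1-\alpha$, the following holds for all $t$ and $j$: if $d_j(f_t,f^\star)>\rho/3$, then $f_t$ fails on $S_j$.

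On this event, every anchor has family risk at most $\rho/3$. By the triangle inequality, every flagged family has an observed failure, and every unflagged family has risk at most $\rho$. No report is then misleading. The actual tester omits a flagged family that has no observed failure, which changes nothing on this event. ∎

**Comparison of size conditions.** Table 1 compares Theorem 4.1 with the exponential sufficient size obtained by counting histories as in Theorem 4.5 of Kato (2026).

| Possible messages | History count | Optimal source-blind size |
|---|---|---|
| $J=2$ | $O(T/\rho)$ | $\Theta(\sqrt T/\rho)$ |
| $2\le J\le T$ | $O(T\log J/\rho)$ | $\Theta(\sqrt{TJ}/\rho)$ |
| $T<J\le N$ | $O(T\log J/\rho)$ | $\Theta(T/\rho)$ |

*Table 1: Suite sizes for $k=1$, fixed $\alpha\le1/4$, $\rho\le1/64$, and $N\ge T/\rho$.*

## 5 Discussion

The results separate three design choices: what a report says, when tests are generated, and what the tester can inspect.

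**Feedback granularity.** In the setting of Table 1, a suite of size $n$ supports on the order of $\max\{\rho n,(\rho n)^2/J\}$ rounds, once $\rho n$ exceeds a constant. Merging failures into fewer messages begins to extend its life when $J$ falls below $\rho n$, the expected number of failing tests at the tolerance boundary. Theorem 4.9 gives a guarantee of the same kind that can be checked during development.

**Regeneration and source access.** Theorem 4.5 permits new tests in every round, yet a fixed suite matches it. Regeneration therefore saves at most a constant factor in the worst-case number of distinct tests for source-blind testers. Source access can save much more. For balanced family labels, with $J$, $k$, $\rho$, and $\alpha$ fixed in the range of Theorem 4.1 and $N\ge\sqrt T$, the required size falls from $\Omega(\sqrt T)$ to $O(\log T)$. This comparison counts reference outputs and treats evaluation of the candidate as free.

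**Scope.** The lower bound concerns an agent that can realize arbitrary failure sets, and it makes no prediction about a particular language model. The upper bound permits failures in the suite, so it does not apply to a zero-failure acceptance rule. We have not optimized the constants, and they give no saving for a population as small as the $N=500$ example of Kato (2026).

## 6 Conclusion

For $2\le J\le N$, $k\le J$, $\rho\le1/64$, and $\alpha\le1/4$, we determined up to constants how many distinct tests a source-blind tester needs to give valid reports to an unrestricted adaptive agent. Randomized reporting from one hidden suite attains this size, and balanced family labels suffice to force it. The analysis also gives an observable budget for reduced counterexamples and, for fixed families, a separation between source-blind testing and testing with free evaluation of the candidate.

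## References

- Blanc, G. (2023). Subsampling suffices for adaptive data analysis. *STOC*. Full version, arXiv:2302.08661.
- Blum, A., and Hardt, M. (2015). The Ladder: A reliable leaderboard for machine learning competitions. *ICML*.
- Boneh, D., Kiayias, A., and Montgomery, H. (2010). Robust fingerprinting codes: A near optimal construction. *ACM Workshop on Digital Rights Management*.
- Boneh, D., and Naor, M. (2008). Traitor tracing with constant size ciphertext. *CCS*.
- Dagan, Y., and Kur, G. (2022). A bounded-noise mechanism for differential privacy. *COLT*.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NIPS*. arXiv:1506.02629.
- Esposito, A. R., Gastpar, M., and Issa, I. (2021). Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Transactions on Information Theory*. arXiv:1912.01439.
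- Hardt, M., and Ullman, J. (2014). Preventing false discovery in interactive data analysis is hard. *FOCS*.
- Huang, Z. (2026). Program synthesis from hidden test suites. arXiv:2612.38844.
- Kato, M. (2026). GTDD: Generative test-driven development for AI coding agents with adversarial testing. arXiv preprint, October 2026.
- Laarhoven, T., Doumen, J., Roelse, P., Škorić, B., and de Weger, B. (2013). Dynamic Tardos traitor tracing schemes. *IEEE Transactions on Information Theory*.
- Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*.
- Renggli, C., et al. (2019). Continuous integration of machine learning models with ease.ml/ci. *SysML*.
- Steinke, T., and Ullman, J. (2015). Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*. arXiv:1410.1228.
- Steinke, T., and Ullman, J. (2017). Tight lower bounds for differentially private selection. *FOCS*.
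- Tardos, G. (2008). Optimal probabilistic fingerprint codes. *Journal of the ACM*.

## Appendix A: Proofs of the One-Step Estimates

The first estimate bounds the effect of a randomized check on the likelihood. The second bounds the score that a reported failure assigns to exposed cases.

*Proof of Lemma 4.4.* We may assume $\|G\|_2=1$. Write $M=M_A$, $W=W_A$, and $\Delta=M-W$.

Suppose first that $W>4\tau$. Use $1-h(M)\le1$ and $h(M)\le2^{\tau-M/2}$. Equation (2) with $e^{2s}=1/2$ gives

$$
\|Gh(M)\|_*\le2^\tau e^{-W/4}\le(2/e)^\tau\le4/\tau ,
$$

which proves the claim in this case.

Now suppose $W\le4\tau$. Since $e^v\le1+v+v^2$ for $|v|\le1$, equation (2) gives

$$
\|Ge^{s\Delta}\|_2\le e^{8\tau s^2}\qquad(|s|\le1/2). \tag{6}
$$

Let $\psi$ be either $h$ or $1-h$. Direct differentiation and $\pi^2<10$ show that $\psi'^2\le10\psi/\tau^2$ and that $\psi'$ is Lipschitz with constant $5/\tau^2$. Set

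$$
b=\psi(W)+\frac{80}{\tau},\qquad s=\frac{\psi'(W)}b,\qquad u=\frac1{\sqrt{8\tau}}.
$$

Then $8\tau s^2\le80/(\tau b)\le1$, so $|s|\le u\le1/2$. Taylor's inequality, together with $1+v\le e^v$ and $v^2\le e^v+e^{-v}$, gives

$$
\psi(M)\le\psi(W)+\psi'(W)\Delta+\frac{5\Delta^2}{2\tau^2}
\le be^{s\Delta}+\frac{20}{\tau}\bigl(e^{u\Delta}+e^{-u\Delta}\bigr).
$$

After multiplication by $G$, the right side is a sum of three product functions. Using (6) and $e^v\le1+2v$ on $[0,1]$, we obtain

$$
\|G\psi(M)\|_*\le b+\frac{160}{\tau}+\frac{40e}{\tau}\le\psi(W)+\frac{350}{\tau}.
$$

Summing over $\psi=h$ and $\psi=1-h$ completes the proof. ∎

*Proof of Lemma 4.7.* Replacing $(\varphi,x,v)$ by $(\pi/2-\varphi,1-x,1-v)$ preserves (4) and exchanges $a$ and $b$. We may therefore assume $v=1$ and $a\ge1$.

Let $\Lambda(\varphi)=\sin^{2a}\varphi\cos^{2b}\varphi$. The increments sum to $(\pi/2-\varphi)\Lambda'(\varphi)/\Lambda(\varphi)$. Since $\Lambda(0)=0$, integration by parts gives

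$$
\mathbb E\sum_i\xi_i
=\frac{\int_0^{\pi/2}(\pi/2-\varphi)\Lambda'(\varphi)\,d\varphi}{\int_0^{\pi/2}\Lambda(\varphi)\,d\varphi}=1 .
$$

It remains to bound the loss from truncation at $\theta$. A zero bit has a negative increment and loses nothing. A bit equal to one has $0\le\xi\le\pi\cot\varphi$, so

$$
(\xi-\theta)_+\le\frac{\xi^2}{4\theta}\le\frac{\pi^2\cot^2\varphi}{4\theta}.
$$

The variable $\sin^2\varphi$ has the $\mathrm{Beta}(a+\frac12,b+\frac12)$ distribution, and hence $\mathbb E\cot^2\varphi=(b+\frac12)/(a-\frac12)$. The total expected loss is at most

$$
\frac{\pi^2}{4\theta}\cdot\frac{a\,(b+\frac12)}{a-\frac12}\le\frac{\pi^2(a+b)}{2\theta}. \qquad∎
$$
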